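\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Channel Capacity Is the Exact Exponent of\\ Action Robust Certification in Large State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In action robust reinforcement learning, an adversary overrides the agent with probability $\rho$ at each step. Tabular guarantees for this model scale with the number of states, which can be exponential in the horizon $H$ even when the dynamics are deterministic. We ask how many simulated episodes are needed to certify a robust value when the dynamics are deterministic and the number of states is unrestricted. Without overrides, planning needs about $A^H$ episodes, where $A$ is the number of actions. We prove that with overrides the answer is $e^{(C+o(1))H}$, where $C$ is the Shannon capacity of the channel from chosen actions to executed actions. This holds for the robust value of a given deterministic policy with any number of actions, for the optimal robust value with two actions, and for the optimal value under any known action noise. For two actions, the optimal robust value costs $2^{(1-h_2(\rho)+o(1))H}$ episodes, where $h_2$ is the binary entropy. Thus every fixed $\rho\in(0,1)$ makes planning exponentially cheaper.
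\end{abstract}

\section{Introduction}

A controller cannot always count on its commands being carried out. The probabilistic action robust MDP \cite{tessler} models this with an adversary who takes over each step with probability $\rho$. Liu, Zhou, Liu and Lai \cite{liu} study the episodic version, in which the learner trains in a clean simulator and reports an interval, called a certificate, that contains the robust value. Their bound for a certificate of length $\epsilon$ has leading term $\widetilde{\mathcal O}(SAH^3/\epsilon^2)$, where $S$ is the number of states. It does not depend on $\rho$.

For a physical simulator, the dynamics are often deterministic while $S$ is enormous. Every action sequence may lead to a different state, and a tabular bound is then no better than trying all $A^H$ sequences. When $\rho=0$ this cost is unavoidable, because the reward can be hidden behind a single sequence. When $\rho>0$ such a reward hardly matters, since the agent almost never gets to execute that sequence. This raises a question: \emph{how much of the search does execution uncertainty make unnecessary?}

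It is not evident that any of it is. An optimal policy must make a separate decision after each of exponentially many likely histories, and these decisions depend on each other through $H$ nested maximizations. Moreover, losing even a constant factor per step changes the answer. We determine the exact exponential rate. Our contributions are as follows.
\begin{itemize}
\item We express three problems as control through a memoryless channel: robust evaluation of a given policy, robust planning with two actions, and planning under known action noise.
\item For every channel of capacity $C$ and every $\xi>0$, we give an algorithm that produces a certificate from $e^{(C+\xi)H}\mathrm{poly}(H/\epsilon)$ episodes, whatever the number of states. It also yields near-optimal policies.
\item We prove that $e^{(C-o(1))H}$ episodes are necessary.
\end{itemize}

Table~\ref{tab} gives some values. The upper bound is the main result. It counts episodes only, and its constants are very large, so we do not propose it as a practical method.

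\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Quantity, at $\rho=0.2$ & Enumeration & Optimal base $e^C$\\
\midrule
Optimal robust value, $A=2$ & $2$ & $1.213$\\
Robust value of a given policy, $A=2$ & $1.649$ & $1.082$\\
Robust value of a given policy, $A=4$ & $2.055$ & $1.246$\\
Optimal value under uniformly random overrides, $A=4$ & $4$ & $2.223$\\
\bottomrule
\end{tabular}
\caption{The number of episodes is $(\text{base})^{H+o(H)}$. For a given policy, enumeration is restricted to sequences with at most $(\rho+o(1))H$ overrides.}
\label{tab}
\end{table}

\section{Related work}

\paragraph{Action robust RL} The model is due to \cite{tessler}, and certificates are due to \cite{dann}. We use the episodic formulation and Bellman equations of \cite{liu}. The model is a random-turn game. For selection games with a fair coin, optimal play is known to have the value of random play \cite{pssw}. The analogous case here is $A=2$ and $\rho=1/2$, where $C=0$.

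\paragraph{Planning without dependence on the number of states} Sparse sampling \cite{kmn} and optimistic planning \cite{hren,bubeck} have a worst-case cost of at least the number of action sequences. Better bounds are known in terms of properties of the instance, such as a near-optimality exponent \cite{busoniu,grill} or an effective horizon \cite{laidlaw}. Belomestny \cite{belomestny} asks when noise helps planning. He finds exact exponents in the accuracy for discounted problems with Lipschitz rewards and regular dynamics on a cube. We assume no regularity and find the exponent in the horizon. For the robust problems above with $C>0$, we know of no earlier worst-case bound that improves on the rate of enumeration.

\paragraph{Biased sources and capacity} For $A=2$ and $\rho\le1/2$, the optimal robust value is the largest expectation of a function over Santha--Vazirani sources \cite{sv}. Efficient tampering attacks \cite{mdm} guarantee a certain bias for such functions, but do not approximate the largest one. The capacity of the channel from actions to outcomes has been proposed as an intrinsic objective under the name empowerment \cite{klyubin}.

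\paragraph{Techniques} We place an online learner at every node, as in \cite{evendar}. Its analysis combines the logarithmic loss argument of \cite{vovk} with the perturbed leader view of \cite{kalai}. Tilting a sampler toward rare successes is the idea of the cross-entropy method \cite{rubinstein}. An essential tool is Huber's estimator \cite{huber}, whose relative error has a law that does not depend on the estimated mean. Our choice of scale is a pigeonhole argument in the spirit of \cite{drucker}, and the lower bound is a random coding argument.

\section{Problem formulation}

\paragraph{Deterministic MDPs} The MDP has horizon $H$, a fixed initial state $s_1$, an action set $\cA$ of size $A\ge2$, and any finite number of states. Executing $b$ in state $s$ at step $h$ leads to the state $F_h(s,b)$ and gives a random reward in $[0,1]$ with mean $R_h(s,b)$. Both $F$ and $R$ are unknown. In each simulated episode the learner chooses all executed actions, and it observes the states and rewards.

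\paragraph{Three values} Fix $\rho\in(0,1)$. In each case below, $V_{H+1}=0$ and $Q_h(s,b)=R_h(s,b)+V_{h+1}(F_h(s,b))$, with the appropriate superscript. By \cite[Theorem 1]{liu}, the robust value of a given deterministic policy $\pi$ and the optimal robust value satisfy
\begin{align}
V^\pi_h(s)&=(1-\rho)Q^\pi_h(s,\pi_h(s))+\rho\min_bQ^\pi_h(s,b),\tag{E}\\
V^*_h(s)&=(1-\rho)\max_aQ^*_h(s,a)+\rho\min_bQ^*_h(s,b).\tag{O}
\end{align}
If instead a chosen action $a$ is executed as $b$ with known probability $W_a(b)$, the optimal value satisfies
\begin{equation}
V^W_h(s)=\max_a\sum_bW_a(b)\,Q^W_h(s,b).\tag{N}
\end{equation}
For example, uniformly random overrides have $W_a(b)=(1-\rho)\mathbf 1\{a=b\}+\rho/A$.

\paragraph{Certificates} An $(\epsilon,\delta)$-certificate is an interval of length at most $\epsilon$ that contains $V_1(s_1)$ with probability at least $1-\delta$. Let $K^*(H,\epsilon)$ be the smallest number of episodes with which some algorithm gives an $(\epsilon,1/4)$-certificate on every deterministic MDP. Computation is free.

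\paragraph{Additional notations} Logarithms are natural, except in the binary entropy $h_2$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Let $\Delta_\cA$ be the simplex over $\cA$, and let $\cG$ be the convex hull of the rows $W_a$.

We use the standard characterization of the capacity $C$ of $W$ \cite[Theorem 4.5.1]{gallager}. An input law $p^*$ with output law $u=\sum_ap^*(a)W_a$ achieves capacity if and only if, for some number $C$,
\begin{equation}\label{eq:cap}
\KL(W_a\|u)\le C\quad\text{for all }a,\qquad\text{with equality whenever }p^*(a)>0.
\end{equation}
This number is then the capacity. Fix such $p^*$ and $u$. By convexity, $\KL(\mu\|u)\le C$ on $\cG$. Actions with $u(b)=0$ are never executed and can be deleted, so we take $u>0$. Put $\sigma^2=\max_{\mu\in\cG}\sum_b\mu(b)\log^2(\mu(b)/u(b))$.

\section{Reduction to an execution channel}

The next theorem shows that it is enough to study (N).

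\begin{theorem}\label{thm:red}
Problem (O) with $A=2$ is equivalent, episode for episode, to (N) for a channel with $e^C=2^{1-h_2(\rho)}$. For every $A$, problem (E) is equivalent to (N) for a channel with
\[
e^C=\begin{cases}1+(A-1)\rho(1-\rho)^{(1-\rho)/\rho}&\text{if }(A-1)(1-\rho)^{1/\rho}\le1,\\ (A-1)^\rho&\text{otherwise.}\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:red}.

Problem (N) is in turn a query problem on a tree. The nodes of the tree of depth $\ell$ are the words over $\cA$ of length at most $\ell$, and the root is $\varnothing$. For $f:\cA^\ell\to\mathbb R$, let $V_f=f$ on the leaves and
\[
V_f(w)=\max_{\mu\in\cG}\langle\mu,V_f(w\,\cdot)\rangle ,
\]
where $V_f(w\,\cdot)$ is the vector of values at the children of $w$. Write $V[f]=V_f(\varnothing)$.

A \emph{walk} $\lambda$ assigns a law $\lambda_w\in\Delta_\cA$ to each internal node, and so generates a random path to a leaf. Under $\E_\lambda$, the sum $\sum_w$ runs over the internal nodes of this path. A \emph{strategy} is a walk $\mu$ with every $\mu_w\in\cG$. Then $V[f]=\max_\mu\E_\mu f$ over strategies, so $V[\cdot]$ is monotone and $1$-Lipschitz in the maximum norm.

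Let $Hf(x)$ be the mean return of the action sequence $x\in\cA^H$. By backward induction, $HV_f(w)$ is the mean reward along $w$ plus the value $V^W$ of the state reached. In particular $V^W_1(s_1)=HV[f]$, and an episode is a noisy query to $f$.

\section{Algorithm and main results}

\subsection{Algorithm description}

The algorithm has three layers.

\paragraph{Recursive rollouts} Algorithm~\ref{alg:coin} works on a tree of depth $\ell$ and has parameters $\gamma,\tau\in(0,1)$. Iteration $t\ge1$ has a leaf function $z_t:\cA^\ell\to[0,1]$ and known penalties $P_{t,w}:\Delta_\cA\to[0,\infty]$. The penalties are convex, lower semicontinuous and finite on $\cG$. Set
\[
\bar n=\lceil4A^2/\gamma^2\rceil,\qquad n_k=4^k\bar n,\qquad B=8A\bar n/\gamma .
\]
Let $Z_t(w)$ be the probability that $\textsc{Coin}(t,w)$ returns $1$. At each node, the rollout favors the children at which earlier iterations succeeded.

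\begin{algorithm}[ht]
\caption{$\textsc{Coin}(t,w)$, with fresh randomness in every call}\label{alg:coin}
\begin{algorithmic}[1]
\STATE If $w$ is a leaf, return a Bernoulli variable with mean $z_t(w)$.
\FOR{$b\in\cA$}
\STATE For each $1\le k<t$, take a Poisson process of rate $1$ and keep each point if a call to $\textsc{Coin}(t-k,wb)$ returns $1$. Add a Poisson process of rate $\tau$. Let $\Gamma_{k,b}$ be the time of the $n_k$-th resulting point.
\STATE For each $k\ge t$, draw $\Gamma_{k,b}\sim\mathrm{Gamma}(n_k,1)$.
\STATE Set $\Theta(b)=\sum_{k\ge1}\log(n_k/\Gamma_{k,b})$.
\ENDFOR
\STATE Set $\nu=\argmax_{\nu'\in\Delta_\cA}\{\langle\nu',\Theta\rangle-\KL(\nu'\|u)-\sum_{i\le t}P_{i,w}(\nu')\}$.
\STATE With probability $1-e^{-P_{t,w}(\nu)}$, return $0$. Otherwise draw $b\sim\nu$ and return $\textsc{Coin}(t,wb)$.
\end{algorithmic}
\end{algorithm}

Two procedures are built from \textsc{Coin}. Both know an old leaf function and can query a larger, new one. \textsc{Detect} (Lemma~\ref{lem:detect}) uses $e^{(C+\xi)\ell}$ queries and recovers a small part of any large increase. \textsc{Track} (Lemma~\ref{lem:track}) uses $e^{\xi\ell}$ queries and recovers almost all of a long sequence of small increases.

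\paragraph{Lower bounds at all scales} Algorithm~\ref{alg:main} works on a tree of depth $m\ell$. It knows a baseline $c$ and queries $f$, where $c\le f\le c+1$. A node has \emph{level} $k$ if it is $k\ell$ steps above the leaves. At these nodes the algorithm defines lower bounds $U_t$ on $V_f$ that increase with the stage $t\le m+1$. Each value $U_t(v)$ has its own random seed, and is computed on demand and then stored.

\begin{algorithm}[ht]
\caption{The lower bound $U_t(v)$ at a node $v$ of level $k$}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $t\le0$, return $V_c(v)$. Otherwise, if $k=0$, return $f(v)$.
\FOR{$j=1,\dots,k$}
\STATE Regard each $U_{t'}$ as a leaf function on the subtree of depth $j\ell$ rooted at $v$.
\STATE Compute $V[U_{t-j}]$ by reading all leaves of this subtree.
\STATE Run \textsc{Detect} with baseline $U_{t-j}$ and increment $U_t-U_{t-j}$, clipped to $[0,1]$.
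\STATE Run \textsc{Track} on $(\dots,U_{t-2j},U_{t-j},U_t)$, starting from the last nonpositive index.
\ENDFOR
\RETURN the maximum of $U_{t-1}(v)$ and the $3k$ numbers computed above.
\end{algorithmic}
\end{algorithm}

\paragraph{Accuracy reduction} Algorithm~\ref{alg:main} gives constant accuracy. The last layer applies it recursively to blocks of a fixed depth, with coarser estimates as the baseline (Appendix~\ref{app:boost}).

\medskip
The analysis faces two main difficulties.

(1) The rollouts run for a number of iterations proportional to $\ell$, and can afford only constant relative accuracy for the latest iteration. Such errors would normally be paid for at every iteration. Line 3 of Algorithm~\ref{alg:coin} makes the error in $\Theta$ have the same law for all $t$, so each node pays for it only once.

(2) \textsc{Detect} recovers only a small part of an increase, and these losses cannot simply be multiplied along the tree. We show that if a large increase still arrives late at a node, then the bound at that node rises twice, with the two rises separated on the scale of the block. A bounded increasing sequence can do this at only boundedly many scales. This is why Algorithm~\ref{alg:main} tries every $j$.

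\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:upper}
For every channel $W$ and every $\xi>0$ there is a constant $p$ with the following property. For all $H\ge1$, $\epsilon\in(0,H]$ and $\delta\in(0,1/2]$, an $(\epsilon,\delta)$-certificate for (N) can be computed on every deterministic MDP from at most
\[
e^{(C+\xi)H}\,(2H/\epsilon)^p\log(1/\delta)
\]
episodes.
\end{theorem}

\begin{corollary}\label{cor:policy}
For (N), and for (O) with $A=2$, there is an $\epsilon$-optimal policy that selects its actions by running at most $e^{(C+\xi)H}(2H/\epsilon)^{p}$ simulated episodes per real episode, for some $p=p(W,\xi)$.
\end{corollary}

Section~\ref{sec:lower} gives the matching lower bound. Hence, for (N), for (E), and for (O) with $A=2$,
\[
\lim_{H\to\infty}\frac1H\log K^*(H,\epsilon_H)=C\qquad\text{whenever}\quad e^{-o(H)}\le\epsilon_H\le o(H).
\]

\section{Proof sketch}

We state the lemmas behind Theorem~\ref{thm:upper} here. Appendix~\ref{app:upper} contains their complete proofs.

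\subsection{Analysis of the rollouts}

\begin{lemma}\label{lem:regret}
For every $T$ and every walk $\lambda$,
\[
\sum_{t=1}^T\log(\tau+Z_t(\varnothing))\ge\sum_{t=1}^T\E_\lambda\Big[\log(\tau+z_t)-\sum_wP_{t,w}(\lambda_w)\Big]-\E_\lambda\sum_w\KL(\lambda_w\|u)-\gamma\ell .
\]
\end{lemma}

\begin{lemma}\label{lem:cost}
Let $0\le t_0<t$, and suppose that $z_1,\dots,z_{t_0}$ are known. Then $Z_t(\varnothing)$ can be estimated within $\varepsilon$, with probability $1-\delta$, from $\mathcal O(\varepsilon^{-2}\log(2/\delta))\,e^{\gamma\ell}(B/\tau)^{t-t_0}$ leaf queries.
\end{lemma}

These two lemmas explain the exponent. A strategy has total divergence at most $C\ell$ from $u$. If it nearly always succeeds, then some $Z_t$ exceeds $\tau$ within about $C\ell/\log(1/\tau)$ iterations. Each iteration multiplies the cost by $B/\tau$, and $B$ does not depend on $\tau$. For small $\tau$, the exponent of the total cost is therefore close to $C\ell$.

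\begin{lemma}[\textsc{Detect}]\label{lem:detect}
For $\xi,\eta\in(0,1)$ there is $\alpha\in(0,\eta]$ such that the following holds for all large $\ell$. Given $c:\cA^\ell\to\mathbb R$, a procedure makes at most $e^{(C+\xi)\ell}$ queries to $g:\cA^\ell\to[0,1]$ and returns $U$. With probability at least $1-e^{-\ell^2}$, we have $U\le V[c+g]$, and $U\ge\E_\mu c+\alpha$ for every strategy $\mu$ with $\E_\mu g\ge\eta$.
\end{lemma}

\begin{lemma}[\textsc{Track}]\label{lem:track}
For $\xi,\theta\in(0,1/2)$ there is $L\ge1$ such that the following holds for all $d\in(0,1]$, all $N$, and all large $\ell$. Let $f_0\le f_1\le\cdots$ be at most $N+1$ functions on $\cA^\ell$, and put $g_i=\min\{f_i-f_{i-1},d\}$. On input $(f_0,\dots,f_i)$, a procedure reads $f_0,\dots,f_{i-1}$ completely, makes at most $e^{\xi\ell}$ queries to $f_i$, and returns $U^{(i)}$. With probability at least $1-e^{-\ell^2}$, we have $U^{(i)}\le V[f_i]$ for all $i\ge1$, and for every strategy $\mu$,
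\[
\sum_{i\ge1}\big(\E_\mu[f_{i-1}+(1-2\theta)g_i]-U^{(i)}\big)^+\le Ld .
\]
\end{lemma}

It is essential that $\alpha$ does not depend on $\ell$, and that $L$ does not depend on $d$, $N$ or $\ell$.

\subsection{Potential analysis}

Fix $\xi,\beta\in(0,1/2)$. We choose constants in the following order, taking $L$ from Lemma~\ref{lem:track} and $\alpha$ from Lemma~\ref{lem:detect}:
\begin{gather*}
\theta=\xi\beta^2/13,\quad d=\theta/L,\quad M_1=\lceil2/(\theta d^2)\rceil,\quad\eta=\theta d/(6M_1),\quad M_2=\lceil1+8/\alpha^2\rceil,\\
M_3=\lceil2M_2^2/\theta\rceil,\quad J=M_3^{M_2},\quad T_0=(M_1+M_2)J,\quad m=\lceil(T_0+J)/\theta\rceil,\quad N=m+1.
\end{gather*}
Only then do we let $\ell$ grow.

Let $\mathcal E$ be the event that the guarantees of \textsc{Detect} and \textsc{Track} hold at all nodes, stages and block lengths. The inputs of these procedures depend only on seeds at lower levels. There are $e^{\mathcal O(\ell)}$ guarantees, each failing with probability at most $e^{-\ell^2}$, so $\Pr(\mathcal E)\ge0.9$ for large $\ell$.

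On $\mathcal E$, induction gives $V_c\le U_t\le V_f$. Line 4 of Algorithm~\ref{alg:main} with $j=1$ gives $U_t=V_f$ at level $k$ whenever $t>k$. We put $U_t=V_f$ for $t>m+1$ and define
\[
\Phi(v)=\sum_{t\ge-T_0}\big(V_f(v)-U_t(v)\big)^2 .
\]

\begin{lemma}\label{lem:drift}
On $\mathcal E$, every node $v$ of level at least $J$ has a descendant $x$, some $j\in\{1,\dots,J\}$ levels below it, with $\Phi(v)\le\Phi(x)+12\theta j$.
\end{lemma}

\paragraph{Putting all together} Nodes of level less than $J$ have $\Phi\le T_0+J$. By Lemma~\ref{lem:drift}, $\Phi(\varnothing)\le T_0+J+12\theta m\le13\theta m$. Let $t^*=\lceil\xi m\rceil\le2\xi m$. The errors are nonincreasing in $t$, so
\[
\big(V[f]-U_{t^*}(\varnothing)\big)^2\le13\theta m/t^*\le\beta^2 .
\]

Computing $U_t(v)$ at level $k$ takes at most $(m+2)^{2(k+t)}e^{(C+\xi)k\ell}A^{t\ell}$ queries. This follows by induction on $k+t$. Besides $U_{t-1}(v)$, each $j$ needs at most $2e^{(C+\xi)j\ell}$ values of stage $t$ at level $k-j$. It also needs at most $m+1$ tables at that level, each with $A^{j\ell}$ values of stage at most $t-j$. Stages $t\le0$ are free.

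For large $\ell$, the cost of $U_{t^*}(\varnothing)$ is thus at most $\exp((C+2\xi+2\xi\log A)m\ell)$. Rescaling $\xi$ proves the next lemma.

\begin{lemma}\label{lem:const}
For all $\xi,\beta>0$ there are arbitrarily large depths $n_0$ with the following property. Given $c$, and at most $e^{(C+\xi)n_0}$ queries to any $f$ with $c\le f\le c+1$, one can estimate $V[f]$ within $\beta$ with probability at least $0.9$.
\end{lemma}

Appendix~\ref{app:boost} derives Theorem~\ref{thm:upper} from Lemma~\ref{lem:const}.

\section{Lower bound}\label{sec:lower}

The hard instance hides a random policy and rewards the action sequences that look like noisy executions of it. That policy earns the reward with constant probability, while a fixed sequence earns it with probability about $e^{-CH}$.

\begin{theorem}\label{thm:lower}
Let $r=\lceil2\epsilon\rceil<H$ and $K_0=\exp(C(H-r)-2\sigma\sqrt H)$. For (N), we have $K^*(H,\epsilon)\ge K_0/2$. For (N), and for (O) with $A=2$ and $\rho\le1/2$, a planner that is $\epsilon$-optimal on every deterministic MDP needs at least $K_0/4-1$ simulated episodes.
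\end{theorem}

The proof is in Appendix~\ref{app:lower}. It also applies to a simulator that can be started in any state.

\section{Conclusion}

With deterministic dynamics and an unrestricted state space, the cost of a certificate grows exactly at the rate of the capacity of the execution channel. We have not determined the rate for the optimal robust value with $A\ge3$. Its Bellman operator is neither convex nor concave, whereas our proof compares all stages with a single strategy. It also remains open whether the rate $C$ can be reached with a fixed power of $H/\epsilon$, or with practical constants.

\begin{thebibliography}{99}\small
\bibitem{tessler} C. Tessler, Y. Efroni, S. Mannor. Action robust reinforcement learning and applications in continuous control. ICML, 2019.
\bibitem{liu} G. Liu, Z. Zhou, H. Liu, L. Lai. Efficient action robust reinforcement learning with probabilistic policy execution uncertainty. arXiv:2307.07666, 2023.
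\bibitem{dann} C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML, 2019.
\bibitem{pssw} Y. Peres, O. Schramm, S. Sheffield, D. Wilson. Random-turn Hex and other selection games. Amer. Math. Monthly, 2007.
\bibitem{kmn} M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
\bibitem{hren} J.-F. Hren, R. Munos. Optimistic planning of deterministic systems. EWRL, 2008.
\bibitem{bubeck} S. Bubeck, R. Munos. Open loop optimistic planning. COLT, 2010.
\bibitem{busoniu} L. Bu\c{s}oniu, R. Munos. Optimistic planning for Markov decision processes. AISTATS, 2012.
\bibitem{grill} J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. NeurIPS, 2016.
\bibitem{laidlaw} C. Laidlaw, S. Russell, A. Dragan. Bridging RL theory and practice with the effective horizon. NeurIPS, 2023.
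\bibitem{belomestny} D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.
\bibitem{sv} M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. J. Comput. System Sci., 1986.
\bibitem{mdm} S. Mahloujifar, D. Diochnos, M. Mahmoody. Learning under $p$-tampering attacks. arXiv:1711.03707, 2017.
\bibitem{klyubin} A. Klyubin, D. Polani, C. Nehaniv. Empowerment: A universal agent-centric measure of control. IEEE CEC, 2005.
\bibitem{evendar} E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Math. Oper. Res., 2009.
\bibitem{vovk} V. Vovk. Aggregating strategies. COLT, 1990.
\bibitem{kalai} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. System Sci., 2005.
\bibitem{rubinstein} R. Rubinstein. The cross-entropy method for combinatorial and continuous optimization. Methodol. Comput. Appl. Probab., 1999.
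\bibitem{huber} M. Huber. An unbiased estimate for the probability of heads on a coin where the relative error has a distribution independent of the coin. arXiv:1309.5413, 2013.
\bibitem{drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. ACM Trans. Comput. Theory, 2013.
\bibitem{gallager} R. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:red}}\label{app:red}

Replacing every reward $r$ by $1-r$ exchanges $\max_a$ and $\min_a$ in (N), and replaces $V_1$ by $H-V_1$. The two versions of (N) are therefore equivalent.

For $A=2$, let $W$ be the binary symmetric channel with crossover probability $\rho$, whose capacity is $1-h_2(\rho)$ bits. The right side of (O) equals $\max_a\langle W_a,Q\rangle$ if $\rho\le1/2$, and $\min_a\langle W_a,Q\rangle$ otherwise.

For (E), relabel the actions at each step and state so that $\pi_h(s)$ is a fixed action $a_0$. The learner can do this as it observes the states. The right side of (E) becomes $\min_a\langle W_a,Q\rangle$, where
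\[
W_a(b)=(1-\rho)\mathbf 1\{b=a_0\}+\rho\mathbf 1\{b=a\}.
\]
Conversely, every instance with this channel arises by taking $\pi\equiv a_0$. It remains to check \eqref{eq:cap}.

Let $z=\rho(1-\rho)^{(1-\rho)/\rho}$. Take $u(a_0)=1/(1+(A-1)z)$ and $u(b)=zu(a_0)$ for $b\ne a_0$. Every row then has divergence $\log(1+(A-1)z)$ from $u$. This $u$ is a mixture of the rows exactly when $u(a_0)\ge1-\rho$, that is, when $(A-1)(1-\rho)^{1/\rho}\le1$.

In the other case, take $p^*$ uniform on the actions other than $a_0$. Their rows have divergence $\rho\log(A-1)$ from the output law. The row of $a_0$ has divergence $-\log(1-\rho)<\rho\log(A-1)$.

\section{Proof of the upper bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:regret}}

Fix an internal node $w$, and let $y_t(b)=\log(\tau+Z_t(wb))$.

\paragraph{The sampling error} In line 3 of Algorithm~\ref{alg:coin}, the resulting points form a Poisson process of rate $\tau+Z_{t-k}(wb)$. So $\Gamma_{k,b}$ is a $\mathrm{Gamma}(n_k,1)$ variable divided by this rate, as in \cite{huber}. Consequently, at iteration $t$ the vector $\Theta$ has the law of
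\[
\Theta_{t-1}=\zeta+y_1+\dots+y_{t-1},\qquad\zeta(b)=-\sum_{k\ge1}\log X_{k,b},
\]
where the variables $n_kX_{k,b}\sim\mathrm{Gamma}(n_k,1)$ are independent. The law of $\zeta$ does not depend on $t$, so we may use one copy of $\zeta$ for all $t$ when computing expectations.

Since $\log^2x\le x-2+1/x$, we have $\E\log^2X_{k,b}\le1/(n_k-1)\le4/n_k$. The series therefore converges absolutely almost surely, and $\E|\zeta(b)|\le2/\sqrt{\bar n}\le\gamma/A$. Hence
\begin{equation}\label{eq:osc}
\E\big[\max_b\zeta(b)-\min_b\zeta(b)\big]\le\gamma .
\end{equation}

\paragraph{Regret at one node} Define
\[
\psi_t(\nu,\Theta)=\langle\nu,\Theta\rangle-\KL(\nu\|u)-\sum_{i\le t}P_{i,w}(\nu),\qquad\Psi_t(\Theta)=\max_\nu\psi_t(\nu,\Theta).
\]
Let $\nu_t$ be the unique maximizer of $\psi=\psi_t(\cdot,\Theta_{t-1})$. By construction, $Z_t(w)=\E_\zeta[e^{-P_{t,w}(\nu_t)}\langle\nu_t,Z_t(w\,\cdot)\rangle]$. Since $P_{t,w}\ge0$, Jensen's inequality gives
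\begin{equation}\label{eq:jensen}
\log(\tau+Z_t(w))\ge\E_\zeta\big[\log\langle\nu_t,e^{y_t}\rangle-P_{t,w}(\nu_t)\big].
\end{equation}

We claim that $\psi(\nu)\le\psi(\nu_t)-\KL(\nu\|\nu_t)$ for all $\nu$. Put $\nu^\varepsilon=(1-\varepsilon)\nu_t+\varepsilon\nu$. The identity
\[
(1-\varepsilon)\KL(\nu_t\|u)+\varepsilon\KL(\nu\|u)=\KL(\nu^\varepsilon\|u)+(1-\varepsilon)\KL(\nu_t\|\nu^\varepsilon)+\varepsilon\KL(\nu\|\nu^\varepsilon)
\]
and the convexity of the penalties give
\[
\psi(\nu_t)\ge\psi(\nu^\varepsilon)\ge(1-\varepsilon)\psi(\nu_t)+\varepsilon\psi(\nu)+\varepsilon\KL(\nu\|\nu^\varepsilon).
\]
Rearranging, dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves the claim.

Combine the claim with $\max_\nu\{\langle\nu,y_t\rangle-\KL(\nu\|\nu_t)\}=\log\langle\nu_t,e^{y_t}\rangle$. This gives
\[
\Psi_t(\Theta_t)\le\Psi_t(\Theta_{t-1})+\log\langle\nu_t,e^{y_t}\rangle\le\Psi_{t-1}(\Theta_{t-1})-P_{t,w}(\nu_t)+\log\langle\nu_t,e^{y_t}\rangle .
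\]
Sum over $t$, and use $\Psi_T(\Theta_T)\ge\psi_T(\lambda_w,\Theta_T)$ and $\Psi_0(\zeta)\le\max_b\zeta(b)$. With \eqref{eq:osc} and \eqref{eq:jensen}, we obtain
\[
\sum_{t\le T}\log(\tau+Z_t(w))\ge\sum_{t\le T}\big[\langle\lambda_w,y_t\rangle-P_{t,w}(\lambda_w)\big]-\KL(\lambda_w\|u)-\gamma .
\]
Iterating this inequality from the root to the leaves proves the lemma.

\subsection{Proof of Lemma~\ref{lem:cost}}

For $t\le t_0$ the numbers $Z_t(w)$ are known, so these coins need no queries. For $t>t_0$, let $c_t(n)$ be the largest expected number of queries of $\textsc{Coin}(t,w)$ over nodes $w$ that are $n$ steps above the leaves. Then $c_t(0)=1$.

For each $k$ and $b$, line 3 makes $n_k/(\tau+Z_{t-k}(wb))\le n_k/\tau$ calls on average. By Wald's identity,
\[
c_t(n)\le c_t(n-1)+\frac A\tau\sum_{k=1}^{t-t_0-1}n_k\,c_{t-k}(n-1).
\]
Since $B\ge8$, we have $(A/\tau)\sum_{k\ge1}n_k(\tau/B)^k\le8A\bar n/B=\gamma$. Induction gives $c_t(n)\le(1+\gamma)^n(B/\tau)^{t-t_0}$.

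Now average $\mathcal O(\varepsilon^{-2})$ coins, and abort if their cost exceeds ten times the bound on its mean. By the inequalities of Chebyshev and Markov, this succeeds with probability at least $0.8$. Take the median of $\mathcal O(\log(2/\delta))$ repetitions.

\subsection{An inequality for baselines}

Let $c$ and $g\ge0$ be leaf functions. For $\mu\in\cG$, put
\[
G(w)=V_{c+g}(w)-V_c(w)\ge0,\qquad\kappa_w(\mu)=V_c(w)-\langle\mu,V_c(w\,\cdot)\rangle\ge0 .
\]
The function $\kappa_w$ is affine and is determined by $c$. For every strategy $\mu$, telescoping gives
\begin{equation}\label{eq:loss}
\E_\mu\sum_w\kappa_w(\mu_w)=V[c]-\E_\mu c .
\end{equation}
Since $\langle\mu,V_{c+g}(w\,\cdot)\rangle\le V_{c+g}(w)$, for all $\mu\in\cG$ and $\omega>0$ we have
\begin{equation}\label{eq:sound}
\langle\mu,\omega+G(w\,\cdot)\rangle\le\omega+G(w)+\kappa_w(\mu)\le e^{\kappa_w(\mu)/\omega}(\omega+G(w)).
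\end{equation}

\subsection{Proof of Lemma~\ref{lem:detect}}

\paragraph{The procedure} Choose $\gamma\in(0,1/4)$ with $\gamma+(1+\gamma)(C+2\gamma)/(1-2\gamma)<C+\xi$. Let
\[
L_0=\log(2/\eta)+1/(\gamma\eta^2)+4/\eta .
\]
Choose $\tau\le\eta$ with $\tau^{-\gamma}\ge\max\{B,4e^{L_0}\}$, and put $\alpha=\tau^2$. Use
\[
T=\Big\lceil\frac{(C+2\gamma)\ell}{(1-2\gamma)\log(1/\tau)}\Big\rceil
\]
iterations, each with $z_t=g$ and with the penalty
\[
P_w(\nu)=\tfrac12\min_{\mu\in\cG}\big\{\chi^2(\nu\|\mu)+\kappa_w(\mu)/\alpha\big\},\qquad\chi^2(\nu\|\mu)=\sum_b\frac{\nu(b)^2}{\mu(b)}-1 .
\]
This penalty is admissible, because $\chi^2$ is jointly convex and lower semicontinuous, and $\cG$ is convex and compact.

Estimate $Z_1(\varnothing),\dots,Z_T(\varnothing)$ within $\tau/2$, with total failure probability $e^{-\ell^2}$. Return $V[c]+\alpha$ if some estimate is at least $5\tau/2$, and return $V[c]$ otherwise. By Lemma~\ref{lem:cost}, the cost is at most $\mathrm{poly}(\ell)\,e^{\gamma\ell}\tau^{-(1+\gamma)T}$, which is at most $e^{(C+\xi)\ell}$ for large $\ell$. Assume from now on that all estimates are accurate.

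\paragraph{The output is a lower bound} We show that $Z_t(w)^2\le\alpha+G(w)$ at all nodes. At the leaves this holds because $g^2\le g$. Suppose it holds at the children of $w$. Given $\nu$ with finite penalty, let $\mu$ attain the minimum in $P_w(\nu)$. By Cauchy--Schwarz and \eqref{eq:sound},
\[
\langle\nu,Z_t(w\,\cdot)\rangle^2\le(1+\chi^2(\nu\|\mu))\,\langle\mu,\alpha+G(w\,\cdot)\rangle\le e^{2P_w(\nu)}(\alpha+G(w)).
\]
Since $Z_t(w)$ is an average of terms $e^{-P_w(\nu)}\langle\nu,Z_t(w\,\cdot)\rangle$, the bound holds at $w$. If the output is $V[c]+\alpha$, then some $Z_t(\varnothing)\ge2\tau$, and so $G(\varnothing)\ge3\alpha$. In either case $U\le V[c+g]$.

\paragraph{A large increase is detected} Let $\mu$ be a strategy with $\E_\mu g\ge\eta$. If $V[c]-\E_\mu c\ge\alpha$, there is nothing to prove, so assume the opposite. The set $\mathcal X=\{g\ge\eta/2\}$ has $\mu$-probability at least $\eta/2$. Define
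\[
\phi(w)=\frac{\gamma\eta}2+\Pr\nolimits_\mu(\text{the path from $w$ ends in }\mathcal X),\qquad\lambda_w(b)=\mu_w(b)\frac{\phi(wb)}{\phi(w)} .
\]
The walk $\lambda$ reaches $w$ with $\phi(w)/\phi(\varnothing)\le4/\eta$ times the probability that $\mu$ does. We bound the three terms of Lemma~\ref{lem:regret} for this walk.

(1) The walk ends outside $\mathcal X$ with probability at most $\gamma$. Hence $\E_\lambda\log(\tau+g)\ge\gamma\log\tau-\log(2/\eta)$.

(2) Under $\mu$, the process $\phi$ is a martingale of total variance at most $1/4$. Hence
\[
\E_\lambda\sum_w\chi^2(\lambda_w\|\mu_w)=\frac1{\phi(\varnothing)}\E_\mu\sum_w\frac{\Var_{\mu_w}\phi(w\,\cdot)}{\phi(w)}\le\frac1{\gamma\eta^2}.
\]
By \eqref{eq:loss}, $\E_\lambda\sum_w\kappa_w(\mu_w)/\alpha\le4/\eta$. So $\E_\lambda\sum_wP_w(\lambda_w)\le1/(\gamma\eta^2)+4/\eta$.

(3) Write $\lambda(x)$, $\mu(x)$ and $u(x)$ for the probabilities of a leaf $x$, the last under independent draws from $u$. By \eqref{eq:cap}, $\log(\mu(x)/u(x))$ is at most $C\ell$ plus a centered $\mu$-martingale of variance at most $\sigma^2\ell$. For large $\ell$, therefore,
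\[
\E_\lambda\sum_w\KL(\lambda_w\|u)=\E_\lambda\log\frac{\lambda(x)}{u(x)}\le\log\frac4\eta+C\ell+\frac4\eta\sigma\sqrt\ell\le(C+\gamma)\ell .
\]

Lemma~\ref{lem:regret} now gives
\[
\max_{t\le T}\log(\tau+Z_t(\varnothing))\ge\gamma\log\tau-L_0-\frac{(C+2\gamma)\ell}T\ge(1-\gamma)\log\tau-L_0\ge\log(4\tau).
\]
So some $Z_t(\varnothing)\ge3\tau$, and the output is $V[c]+\alpha\ge\E_\mu c+\alpha$.

\subsection{Proof of Lemma~\ref{lem:track}}

\paragraph{The procedure} Let $\gamma=\xi/3$, $\tau=\theta/2$, $\omega=d/\theta$ and $T=\lfloor\gamma\ell/\log(B/\tau)\rfloor$. \emph{Phase} $i$ consists of $T$ iterations with leaf function $(1+g_i/\omega)/2$. Their penalty is $\kappa_w/\omega$ on $\cG$ and $+\infty$ elsewhere, where $\kappa$ is built from the baseline $f_{i-1}$.

For each set $I$ of phases, consider the sequence of iterations that runs the phases of $I$ in increasing order. For an iteration $t$ of phase $i$, put $q_t=\omega(2Z_t(\varnothing)-1)$. Induction from the leaves, using \eqref{eq:sound} with $c=f_{i-1}$ and $g=g_i$, gives $2\omega Z_t(w)\le\omega+G(w)$. So $q_t\le V[f_i]-V[f_{i-1}]$.

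Let $\bar q_i$ be the maximum of $0$ and all $q_t$ of phase $i$, over all sets $I$ containing $i$. Later phases do not affect these numbers, and the leaf functions of earlier phases are known. By Lemma~\ref{lem:cost}, we can estimate $\bar q_i$ within $d/(2N)$, with failure probability $e^{-\ell^2}/N$, from $2^N\mathrm{poly}(\ell)\,e^{2\gamma\ell}\le e^{\xi\ell}$ queries. Adding $V[f_{i-1}]-d/(2N)$ to the estimate gives an output with
\begin{equation}\label{eq:out}
V[f_{i-1}]+\bar q_i-d/N\le U^{(i)}\le V[f_i].
\end{equation}

\paragraph{The total shortfall} Let $\omega'=(1+\theta)\omega$. In phase $i$,
\[
\tau+Z_t(\varnothing)=\tfrac{1+\theta}2(1+q_t/\omega'),\qquad\tau+z_t=\tfrac{1+\theta}2(1+g_i/\omega').
\]
Apply Lemma~\ref{lem:regret} to the sequence for $I$, with $\lambda=\mu$. Use $\log(1+x)\le x$ on the left, and $\log(1+x)\ge x/(1+\theta)$ for $x\in[0,\theta]$ on the right. After multiplying by $\omega/T$ and using \eqref{eq:cap} and \eqref{eq:loss}, we get
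\[
\sum_{i\in I}\frac{\bar q_i}{1+\theta}\ge\sum_{i\in I}\Big[\frac{\E_\mu g_i}{(1+\theta)^2}-V[f_{i-1}]+\E_\mu f_{i-1}\Big]-\frac{\omega(C+\gamma)\ell}T .
\]
We have $\bar q_i\ge0$ and $(1+\theta)^{-2}\ge1-2\theta$. For large $\ell$, \eqref{eq:out} then yields
\[
\sum_{i\in I}\big(\E_\mu[f_{i-1}+(1-2\theta)g_i]-U^{(i)}\big)\le Ld,\qquad L=1+\frac{2(C+\gamma)\log(B/\tau)}{\gamma\theta}.
\]
This holds for every $I$. Take $I$ to be the set of indices whose summand is positive.

\subsection{Proof of Lemma~\ref{lem:drift}}

Let $D_t=V_f(v)-U_t(v)$ for $t\in\mathbb Z$. This sequence is nonincreasing, with values in $[0,1]$.

\paragraph{Choice of the scale} The level sets of $t\mapsto\lfloor2D_t/\alpha\rfloor$ partition $\mathbb Z$ into at most $M_2$ intervals, which we call \emph{plateaus}. For the $M_2+1$ values $j=1,M_3,\dots,M_3^{M_2}$, the ranges $(\theta j/M_2,\,2M_2j]$ are disjoint. So we can fix $j\le J$ such that
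\begin{equation}\label{eq:scale}
\text{no plateau has size in }(\theta j/M_2,\,2M_2j].
\end{equation}

\paragraph{What the algorithm guarantees} Let $\mu$ be a strategy that is optimal for $f$ at every node. Let $x$ be the random descendant $j$ levels below $v$ under $\mu$, so that $V_f(v)=\E V_f(x)$. Put
\[
X_t=V_f(x)-U_t(x),\quad\bar X_t=\E X_t,\quad\widetilde X_t=X_t-\bar X_t,\quad Y_t=X_{t-j}-X_t,\quad e_t=D_t-\bar X_t .
\]
Then $Y_t\ge0$, $\sum_tY_t\le j$, and $Y_t=0$ for $t\le0$. Lines 4, 5 and 6 of Algorithm~\ref{alg:main} give, respectively,
\begin{align}
&D_t\le\bar X_{t-j},\quad\text{that is,}\quad e_t\le\E Y_t;\label{eq:P1}\\
&D_t\le\bar X_{t-j}-\alpha\quad\text{whenever}\quad\E Y_t\ge\eta;\label{eq:P2}\\
&e_t\le r_t+2\theta\,\E Y_t+\E(Y_t-d)^+,\quad\text{where}\quad r_t\ge0\quad\text{and}\quad\textstyle\sum_tr_t\le\theta j.\label{eq:P3}
\end{align}
For \eqref{eq:P3}, take $r_t=(D_t-\bar X_{t-j}+(1-2\theta)\E\min\{Y_t,d\})^+$. Then apply Lemma~\ref{lem:track} to each of the $j$ residue classes of $t$, and recall that $Ld=\theta$.

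These statements hold for all integers $t$. For $t\le0$, \eqref{eq:P1} says that $V_c(v)\ge\E V_c(x)$, and $r_t=0$. For $t>m+1$, we have $D_t=r_t=0$, and \eqref{eq:P2} follows from $\alpha\le\eta$.

\paragraph{Reduction to the positive part} Let $\Sigma=\sum_{t\ge-T_0}[(e_t^-)^2+\E\widetilde X_t^2]$. Since $D_t,\bar X_t\in[0,1]$, we have $D_t^2-\bar X_t^2\le2e_t^+-(e_t^-)^2$. By \eqref{eq:P1}, $e_t^+=0$ for $t\le0$. Hence
\[
\Phi(v)-\E\Phi(x)\le2\sum_{t\ge1}e_t^+-\Sigma .
\]
By \eqref{eq:P1} again, $\sum_te_t^+\le j$, so the lemma holds if $\Sigma\ge2j$. Assume that $\Sigma<2j$. It suffices to prove $\sum_{t\ge1}e_t^+\le6\theta j$. We split the stages $t\ge1$ into three classes.

\paragraph{(a) Stages with $e_t\ge\eta$} For such $t$, \eqref{eq:P1} at stage $t+j$ gives $D_{t+j}\le\bar X_t\le D_t-\alpha$. Also $\E Y_t\ge\eta$, so $\bar X_{t-j}\ge D_t+\alpha$ by \eqref{eq:P2}.

Suppose that $D_{t-M_2j}<D_t+\alpha/2$. By monotonicity, $e_{t'}<-\alpha/2$ for all $t'\in[t-M_2j,\,t-j]$, and all these indices are at least $-T_0$. This would give $\Sigma\ge(M_2-1)j\alpha^2/4\ge2j$, a contradiction. So $D_{t-M_2j}\ge D_t+\alpha/2$.

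The plateau of $t$ thus contains neither $t-M_2j$ nor $t+j$, and so has size at most $2M_2j$. By \eqref{eq:scale}, its size is at most $\theta j/M_2$. There are at most $M_2$ plateaus, so this class has at most $\theta j$ stages. It contributes at most $\theta j$.

\paragraph{(b) Stages with $e_t<\eta$ and $\bar X_{t-j-M_1j}-\bar X_{t+M_1j}\ge d/2$} Summed over all $t$, these differences total at most $(2M_1+1)j\le3M_1j$. So the class has at most $6M_1j/d$ stages. It contributes at most $6M_1\eta j/d=\theta j$.

\paragraph{(c) The remaining stages} Let $t$ be in this class, and consider an outcome of $x$ with $Y_t>d$. For $0\le i<M_1j$, monotonicity gives $\widetilde X_{t-j-i}-\widetilde X_{t+i}\ge Y_t-d/2$. Therefore
\[
Y_t-d\le\frac{(Y_t-d/2)^2}{2d}\le\frac{\widetilde X_{t-j-i}^2+\widetilde X_{t+i}^2}d .
\]
As $i$ varies, the indices on the right are distinct and at least $-T_0$. Averaging over $i$ gives
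\[
Y_t-d\le\frac1{dM_1j}\sum_{t'\ge-T_0}\widetilde X_{t'}^2 .
\]
For each outcome, at most $j/d$ stages have $Y_t>d$. So the sum of $\E(Y_t-d)^+$ over the class is at most $\Sigma/(d^2M_1)\le\theta j$. By \eqref{eq:P3}, the class contributes at most $4\theta j$.

The three classes contribute at most $6\theta j$ in total. Hence $\Phi(v)\le\E\Phi(x)+12\theta j$, which proves the lemma.

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:policy}}\label{app:boost}

\paragraph{Exact queries} Choose $\beta\in(0,1/6)$ with $(1-6\beta)^{-\log_2A}\le e^\xi$. Take a large $n_0$ from Lemma~\ref{lem:const}, and put $p_0=n_0\log_2A$. Let $f$ take values in $[0,1]$ on a tree of depth $n$. We show by induction on $n$ that, for every $\varepsilon>0$, one can estimate $V[f]$ within $\varepsilon$ with probability at least $0.8$ from
\[
A^{n_0}e^{(C+3\xi)n}\varepsilon^{-p_0}
\]
queries. If $\varepsilon\ge1$, no query is needed. Otherwise, if $n<n_0$, read all leaves.

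In the remaining case, consider the nodes at depth $n_0$. At each of them, let $\hat c$ and $\hat f$ be medians of $k_0=\mathcal O(n_0\log A)$ independent recursive estimates, with accuracies $2\varepsilon$ and $(1-6\beta)\varepsilon$ respectively. Fix their seeds in advance. Compute all of $\hat c$, and compute $\hat f$ only on demand.

With probability at least $0.9$, all these medians are accurate, and then $|\hat f-\hat c|\le3\varepsilon$. Apply Lemma~\ref{lem:const} to $\hat f/(6\varepsilon)$ with baseline $(\hat c-3\varepsilon)/(6\varepsilon)$. With probability at least $0.9$, this gives $V[\hat f]$ within $6\beta\varepsilon$, and hence $V[f]$ within $\varepsilon$.

Relative to the bound for depth $n-n_0$ and accuracy $\varepsilon$, the cost grows by a factor of at most
\[
k_0\big[A^{n_0}2^{-p_0}+e^{(C+\xi)n_0}(1-6\beta)^{-p_0}\big]\le2k_0e^{(C+2\xi)n_0}\le e^{(C+3\xi)n_0},
\]
provided that $n_0$ is large. This completes the induction.

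\paragraph{Random rewards} Let $\varepsilon=\epsilon/(4H)$. Answer each leaf query with the average normalized return of $\mathcal O(\varepsilon^{-2}H\log A)$ episodes, and store the answer. We may regard the answers at all leaves as drawn in advance. By Hoeffding's inequality and a union bound, they are uniformly within $\varepsilon$ of $f$ with probability at least $0.95$.

The resulting estimate of $V^W_1(s_1)$ has error at most $\epsilon/2$ with probability at least $3/4$. The median of $\mathcal O(\log(1/\delta))$ independent repetitions is the midpoint of an $(\epsilon,\delta)$-certificate. Powers of $H$ are $\mathcal O(e^{\xi H})$, and constants are absorbed by increasing $p$, since $2H/\epsilon\ge2$. Rescaling $\xi$ proves Theorem~\ref{thm:upper}.

\paragraph{Policies} During a real episode, the simulator can reach the current state $s$ by replaying the executed actions. Estimate each optimal value $Q_h(s,b)$ within $\epsilon/(4H)$, with failure probability $\epsilon/(2AH^2)$ and fresh randomness. Then act greedily with respect to the estimates.

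If all estimates are accurate, the executed action $b$ satisfies $\E Q_h(s,b)\ge V_h(s)-\epsilon/(2H)$. In (O) this holds whatever the adversary does. Failures cost at most a further $\epsilon/(2H)$ in expectation. Summing over $h$ shows that the policy is $\epsilon$-optimal. The cost of the $AH$ estimates has the stated form after adjusting $\xi$ and $p$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The instances} Let $n=H-r$. During the first $n$ steps, the state records the executed actions and all rewards are zero. The state then stays at the word $x\in\cA^n$ that was reached.

For each word $w$ of length less than $n$, draw a secret action $a(w)\sim p^*$ independently. Put
\[
\Lambda(x)=\prod_{h=1}^n\frac{W_{a(x_1\cdots x_{h-1})}(x_h)}{u(x_h)},
\]
and call $x$ \emph{good} if $\Lambda(x)\ge K_0$. In the planted MDP, each of the last $r$ steps pays $1$ if $x$ is good and $0$ otherwise. In the null MDP, all rewards are zero.

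For a fixed $x$, the factors of $\Lambda(x)$ are independent with mean $1$. By Markov's inequality, $x$ is good with probability at most $1/K_0$.

Now fix the secret actions and choose $a(w)$ at each $w$. By the equality case of \eqref{eq:cap}, $\log\Lambda(x)-Cn$ is a sum of $n$ martingale differences, each of variance at most $\sigma^2$. By Chebyshev's inequality, the word reached is good with probability at least $3/4$. So every planted MDP has value at least $3r/4>\epsilon$.

\paragraph{Certificates} Run an algorithm with $K$ episodes on both MDPs, using the same randomness. The words it reaches in the null MDP are independent of the secret actions. The two runs agree unless one of these words is good, which has probability at most $K/K_0$.

The output contains $0$ with probability at least $3/4$ in the null MDP, and with probability at most $1/4$ in every planted MDP. Hence $K/K_0\ge1/2$.

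\paragraph{Policies} Use the same coupling, and include the word reached in the real episode. For (O), let the adversary choose uniformly at random, which bounds the robust return from above. The expected return on the random planted MDP is at most $r(K+1)/K_0$. An $\epsilon$-optimal planner must earn at least $3r/4-\epsilon\ge r/4$. Hence $K\ge K_0/4-1$.

\end{document}
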